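# The Optimal Bias Exponent of Well-Conditioned Per-Trajectory Losses in Quasi-optimal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-optimal learning fits a dosing policy by averaging, over $n$ independent trajectories, a loss computed within each trajectory of length $T$. Its error bound contains a term that does not vanish with $n$. We determine how small this term can be made by changing the loss. We assume a realizable concave quadratic Q-function, stationary data with $\beta$-mixing rate $\rho$, a nondegenerate population kernel loss, and an unknown behavior policy that may withhold the dose. Among smooth per-trajectory losses of the Q-function parameters with subexponential condition number, the least worst-case asymptotic bias is $\rho^{T+o(T)}$, whatever the discount factor $\gamma$. If only the intercept of the quadratic is unknown, it is $(\gamma\rho)^{T+o(T)}$. Explicit losses attain both rates, while the original loss has worst-case bias of order $1/T$.

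## 1 Introduction

Li, Zhou and Zhu (2023), henceforth LZZ, proposed an offline method for continuous doses whose policy is supported on near-optimal actions. Their estimator computes a kernel U-statistic of Bellman residuals inside each trajectory and minimizes the average over trajectories. Each patient then supplies an independent stochastic gradient of one objective, and no inner maximization is needed.

However, their bound on the squared value error (Theorem 6.3) contains a term of order $T^{-1/2}$, up to logarithms, that more patients do not reduce. The term might come from the proof, from the particular U-statistic, or from processing one trajectory at a time. The distinction matters when there are many short records.

In this work, we separate these three sources. Under the assumptions of Section 5, our contributions are as follows.

- We prove that every per-trajectory loss with condition number $\Lambda$ has worst-case bias at least $c\rho^T/(\Lambda^3T^2)$ in the quadratic class of LZZ. The bound already holds when only the location of the quasi-optimal dose interval is unknown. A kernel loss that keeps only the most distant pair of transitions has bias $O(\rho^T)$.
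- When only the intercept is unknown, we prove the same two bounds with $\gamma\rho$ in place of $\rho$. Discounting thus helps for the baseline value but not for the dose effect.
- We show that the LZZ loss has worst-case bias $\Theta(1/T)$, so it needs $T\gtrsim\sqrt n$ for root-$n$ accuracy. For the best well-conditioned loss in the full quadratic class, the sharp threshold is $T\sim\log n/(2\log(1/\rho))$.

These are limits on per-trajectory objectives, not on all estimators. Pairing transitions from different trajectories removes the bias.

## 2 Related Works

The double sampling problem goes back to Baird (1995). Antos et al. (2008) and Dai et al. (2018) avoid it with an inner optimization. The closest predecessor of the LZZ loss is that of Feng et al. (2019), who note that their U-statistic is unbiased for independent transitions and consistent under mixing. The $1/T$ bias found below is an analogue of the panel-data bias of Nickell (1981). Separating observations in time (Yu, 1994) and using multi-step returns (see Duan and Wainwright, 2022) are standard devices, and our upper bounds apply them.

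Earlier obstructions are qualitative. Temporal difference updates need not be gradients (Barnard, 1993), and the Bellman error cannot be learned from features alone (Sutton and Barto, 2018, Section 11.6). Vector moment conditions need not come from a loss (Fissler and Ziegel, 2016; Dimitriadis et al., 2020). Elicitation theory counts the extra parameters or independent observations that restore exactness (Frongillo and Kash, 2021; Casalaina-Martin et al., 2017). We know of no earlier lower bound that gives the optimal bias of a trajectory loss in terms of the mixing rate.

Our proofs borrow four ideas. Summing optimality inequalities around a cycle is the argument of Rochet (1987). Features that grow by $1/\gamma$ per step appear in Amortila et al. (2020). Hiding latent structure in a rich state space is used by Foster et al. (2022) and Jia et al. (2024). The weighted coupling distance is from Hairer and Mattingly (2011). The new ingredients are Theorems 4.1 and 4.2.

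## 3 Preliminaries

**Notations** We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathrm{TV}(p,p')=\sup_E|p(E)-p'(E)|$. We fix $d\ge2$, $\gamma,\rho\in(0,1)$, $\mu>0$ and a density cap $\mathbf C\ge2$. Constants $c,C>0$ may depend on the fixed problem parameters. They never depend on $n$, $T$, $\Lambda$ or the model.

**Background** Doses lie in $[0,2]$, and states have features $\varphi(s)\in\mathbb R^d$ with $\|\varphi(s)\|\le1$. A model $M$ consists of a transition kernel, a reward $R(s',s,a)$, a behavior policy $\pi_b$ and a stationary state law $\nu$. A trajectory is $\mathcal D=(S^1,A^1,R^1,\dots,S^{T+1})$, with $S^1\sim\nu$ and $T\ge2$.

We use the quadratic parametrization of LZZ, centered at $q_0(a)=-12\mu(a-1)^2$:
$$Q_\theta(s,a)=-12\mu e^{\theta_1^\top\varphi(s)}a^2+\big(24\mu+\theta_2^\top\varphi(s)\big)a-12\mu+\theta_3^\top\varphi(s).$$
In the *full class* all three blocks are free. In the *slope class* only $\theta_2$ is free, and in the *intercept class* only $\theta_3$ is free. Blocks that are not free equal zero.

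The quasi-optimal value is
$$V_\theta(s)=\max_\pi\int\big[Q_\theta(s,a)\pi(a)+\mu\pi(a)(1-\pi(a))\big]\,da,$$
where $\pi$ ranges over densities bounded by $\mathbf C$. The function $Q_\mu^*$ is the unique solution of the corresponding Bellman equation.

For small $\theta$, the maximizing density is a truncated parabola. It is centered at the maximizer of $Q_\theta(s,\cdot)$ and has half-width $\frac12e^{-\theta_1^\top\varphi(s)/3}$. Let $\Theta$ be the closed ball of radius $r_0\le\min(1,12\mu)$ in the free coordinates. We take $r_0$ so small that this support stays inside $(0,2)$ and the cap is inactive. Integration then gives
$$V_\theta(s)=\max_aQ_\theta(s,a)+\mu-\tfrac95\mu e^{\theta_1^\top\varphi(s)/3}.$$

Put $(\chi(a),\sigma)=(a,1)$ in the slope class and $(\chi(a),\sigma)=(1,0)$ in the intercept class. In these two classes, with $\theta$ the free block,
$$Q_\theta=q_0(a)+\chi(a)\,\theta^\top\varphi(s),\qquad V_\theta=\theta^\top\varphi(s)+\sigma\frac{(\theta^\top\varphi(s))^2}{48\mu}-\frac{4\mu}5. \tag{1}$$
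In the slope class, the quasi-optimal interval has center $1+\theta^\top\varphi(s)/(24\mu)$.

We set the Lagrange multipliers of LZZ to the values determined by $Q_\theta$. Their residual then becomes
$$\Delta_t(\theta)=R^t+\gamma V_\theta(S^{t+1})-Q_\theta(S^t,A^t).$$
Let $K\le1$ be a fixed Gaussian kernel in $(\varphi(s),a)$. The population loss is $\mathcal L_U(\theta)=\mathbb E[\Delta(\theta)K\tilde\Delta(\theta)]$, taken over two independent stationary transitions.

## 4 Methodology

We first define the losses used for the upper bounds and then build the models used for the lower bounds. All proofs are in the Appendix.

### 4.1 Lag-Weighted and Return Losses

For probability weights $w_1,\dots,w_{T-1}$, let
$$\ell^w(\theta,\mathcal D)=\sum_{m=1}^{T-1}\frac{w_m}{T-m}\sum_{t=1}^{T-m}\Delta_t(\theta)\,K_{t,t+m}\,\Delta_{t+m}(\theta),$$
where $K_{t,t+m}$ is the kernel between times $t$ and $t+m$. Up to scale, the LZZ loss $\ell^{\rm all}$ has $w_m=2(T-m)/(T(T-1))$. The loss $\ell^{\rm far}$ has $w_{T-1}=1$.

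In the intercept class, put $Y_t=R^t-q_0(A^t)-4\gamma\mu/5$ and define
$$\ell^{\rm ret}(\theta,\mathcal D)=\big(Z-\theta^\top\varphi(S^1)\big)^2,\qquad Z=\sum_{t=1}^{T-1}\gamma^{t-1}Y_t+\frac{\gamma^{T-1}}{1-\gamma}Y_T.$$

### 4.2 Slow Models with Affine Trajectory Laws

There are two designs. The slope design serves the slope and full classes, and the intercept design serves the intercept class.

The state space is $\mathcal S=\mathcal X\times[0,1)$, and features ignore the second coordinate $z$. Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$. The set $\mathcal X$ consists of:

- *hubs* $x\in\mathcal E$, with feature $x$;
- *payoff states* $b_+,b_-$ and *waiting states* $o_1,o_2,\dots$, with feature $0$;
- in the slope design, *relays* $\langle x,y\rangle$ for $x,y\in\mathcal E$, with feature $y$;
- in the intercept design, *relays* $[y,l]$ for $y\in\mathcal E$ and $l\ge1$, with feature $\gamma^ly$.

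Neither $\mathcal S$ nor $\varphi$ depends on $T$. Hubs and slope relays are called *active*.

Fix $0<\alpha\le1/24$, a matrix $G$ with $\|G\|\le1/4$, and a vector $g$ with $\|g\|\le1/2$. In the *slow model*, $z$ is drawn uniformly and independently at each step. An active state with feature $x$ moves under dose $a$ as follows.

| Destination | Probability |
|---|---|
| $\langle x,y\rangle$ or $[y,T]$, for each $y\in\mathcal E$ | $\alpha\chi(a)(1+x^\top Gy)/(2d)$ |
| $b_\pm$ | $\alpha\chi(a)(1\pm x^\top g)/2$ |
| a uniformly chosen hub | $1-2\alpha\chi(a)$ |

The one exception is that a slope relay given dose $0$ moves to $o_T$. The other states ignore the dose:
$$b_\pm\to o_T,\qquad o_l\to o_{l-1},\qquad [y,l]\to[y,l-1].$$
Here $o_0$ means a uniformly chosen hub and $[y,0]$ means the hub $y$.

The behavior policy is uniform on $[0,2]$, except at $\langle x,y\rangle$. There it gives a uniform dose with probability $1/(2+2x^\top Gy)\in[2/5,2/3]$ and dose $0$ otherwise.

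Let $\lambda=\gamma\alpha/d$ in the slope design and $\lambda=\gamma^{T+1}\alpha/d$ in the intercept design. Define $\theta$ by
$$(I-\lambda G)\theta=\alpha g. \tag{2}$$
With $\mathrm{pay}(b_\pm)=\pm1$ and $\mathrm{pay}=0$ elsewhere, the reward is
$$R(s',s,a)=q_0(a)+\mathrm{pay}(s')+\gamma\Big(\frac{4\mu}5-\sigma\frac{\|\theta\|^2\|\varphi(s')\|^2}{48\mu d}\Big). \tag{3}$$
Write $\nu_\circ$ for the stationary law on $\mathcal X$ and $p_\circ$ for the trajectory law.

**Theorem 4.1 (Affine laws).** *The stationary law of the states and doses of a slow trajectory is affine in $(G,g)$. If $\theta\in\Theta$, then $Q_\mu^*=Q_\theta$.*

In the intercept design, $G$ reaches the value only through a delay of $T$ steps, which costs a factor $\gamma^T$. In the slope design, the behavior policy cancels $G$ along every path on which dosing continues, so no delay is needed. This explains the two rates.

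### 4.3 A Hidden Clock

The slow model may wait for $T$ steps and can therefore mix badly. To restore mixing, we let it run only during rare hidden intervals.

For $0\le\epsilon\le1/2$ and $k\in\{T-1,T\}$, the *clocked model* has states $(v,j)\in\mathcal X\times\{0,\dots,T\}$. Rewards and behavior are unchanged. If $j\ge1$, then $v$ moves as in the slow model and $j$ decreases by one. If $j=0$, then $v$ moves as in the slow model and $j$ stays at zero, with three changes:

1. Payoff and waiting states move to a uniformly chosen hub.
2. The relay $[y,l]$ moves to the hub $y$ with probability $\gamma^{l-1}$, and otherwise to a uniformly chosen hub.
3. At a hub, probability $\epsilon$ is taken from the move to a uniform hub and given to a *jump* to $(v',k)$, with $v'\sim\nu_\circ$.

Let $p_k$ be the stationary trajectory law after deleting the clock and attaching independent uniform $z$'s. When $\epsilon=0$, call this law $p_{\rm fast}$.

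**Theorem 4.2 (Clock identity).** *If $\theta\in\Theta$, the clocked models have $Q_\mu^*=Q_\theta$. Moreover,*
$$(1+\epsilon')\,p_T=p_{T-1}+\epsilon'p_\circ, \tag{4}$$
*where $\epsilon'$ is $\epsilon$ times the stationary probability, for $k=T-1$, of being at a hub with clock zero.*

We will show that the clocked models mix at rate $\rho$ for some $\epsilon$ of order $\rho^T$. By (4), a gradient that is nearly unbiased on mixing models is also nearly unbiased on the slow model, up to a factor of order $\rho^{-T}$.

## 5 Theory

Let $\mathfrak M$ be the set of models satisfying the following three assumptions.

**Assumption 5.1.** $|R|\le R_{\max}$, and $Q_\mu^*=Q_{\theta_M}$ for some $\theta_M$ with $\|\theta_M\|\le r_0/2$.

**Assumption 5.2.** $\pi_b(da|s)\ge da/5$ for all $s$, and the behavior state kernel $P$ satisfies
$$\beta(m):=\int\mathrm{TV}\big(P^m(s,\cdot),\nu\big)\,\nu(ds)\le2\rho^m\quad\text{for all }m\ge0.$$

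**Assumption 5.3.** $\mathcal L_U(\theta)\ge\kappa\|\theta-\theta_M\|^2$ on $\Theta$, for a fixed $\kappa>0$.

The first two give the boundedness, positivity and mixing assumptions of LZZ, with $\delta_1=\log(1/\rho)$. We allow $\pi_b$ to have a point mass, such as at dose zero. The third takes the place of their minimum kernel eigenvalue.

**Definition.** Let $L_M(\theta)=\mathbb E_M\,\ell(\theta,\mathcal D)$ and $\Lambda\ge2$. A bounded measurable loss $\ell$ is *$\Lambda$-regular* if:

1. for every $\mathcal D$, the gradient $\nabla_\theta\ell$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\Theta$;
2. for every $M\in\mathfrak M$, some $\bar\theta_M\in\Theta$ satisfies $L_M(\theta)-L_M(\bar\theta_M)\ge\|\theta-\bar\theta_M\|^2$ on $\Theta$.

Its bias is $\mathrm{Bias}(\ell)=\sup_{M\in\mathfrak M}\|\bar\theta_M-\theta_M\|$.

The growth constant is normalized to one, so $\Lambda$ is a condition number. The loss need not be convex or built from residuals. It may depend on $T$, the features and all the constants above.

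Parameter error is equivalent to the errors of practical interest. The density cap gives $|V_\theta-V_\mu^*|(s)\le5\mathbf C\,\mathbb E_{\pi_b}|Q_\theta-Q_\mu^*|(s,A)$. Hence $\mathcal L_U(\theta)\le C\|Q_\theta-Q_\mu^*\|_{L^2}^2$, and Assumption 5.3 yields
$$\|Q_\theta-Q_\mu^*\|_{L^2}\asymp\|\theta-\theta_M\|.$$
By (1), the same holds for the $L^2(\nu)$ value error in the slope and intercept classes. In the slope class, it also holds for the displacement of the quasi-optimal interval.

**Theorem 5.1 (Upper bounds).** *There are constants $T_0,\Lambda_0,C$ such that, for every feature map and $T\ge T_0$, the losses $8\ell^{\rm all}/\kappa$ and $8\ell^{\rm far}/\kappa$ are $\Lambda_0$-regular, with biases at most $C/T$ and $C\rho^T$. In the intercept class, $4\ell^{\rm ret}/\kappa$ is $\Lambda_0$-regular, with bias at most $C(\gamma\rho)^T$.*

Our main result shows that neither exponential rate can be improved. Put $\rho_\star=\rho$ in the slope and full classes, and $\rho_\star=\gamma\rho$ in the intercept class.

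**Theorem 5.2 (Lower bound).** *Take the states and features of Section 4.2. There are $\kappa_0,c>0$ such that the following holds whenever $\kappa\le\kappa_0$ and $R_{\max}\ge13\mu+2$. For all $T\ge2$ and $\Lambda\ge2$, every $\Lambda$-regular loss satisfies*
$$\mathrm{Bias}(\ell)\ge\frac{c\,\rho_\star^{\,T}}{\Lambda^3T^2}.$$
*Consequently, if $\Lambda_0\le\Lambda=e^{o(T)}$, the infimum of the bias over $\Lambda$-regular losses is $\rho_\star^{\,T+o(T)}$.*

The next result shows that the $1/T$ bound is tight. It also records what remains true without regularity.

**Theorem 5.3.** *In the setting of Theorem 5.2:*

*(i) The loss $8\ell^{\rm all}/\kappa$ has bias at least $c/T$ for all large $T$.*

*(ii) For every $T\ge2$ and every loss with finite expectations, there are $M\in\mathfrak M$ and $\theta\in\Theta$ with $\|\theta-\theta_M\|\ge c(\rho\rho_\star)^T$ and $L_M(\theta)\le L_M(\theta_M)$.*

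In particular, the within-trajectory U-statistic is not unbiased for $\mathcal L_U$, although LZZ describe it as such. Finally, let $\hat\theta_n$ minimize the average loss over $n$ independent trajectories.

**Corollary 5.1 (Required trajectory length).** *In the setting of Theorem 5.2, fix $\Lambda\ge\Lambda_0$ and $\xi>0$, and let $T=\lceil\xi\log n/\log(1/\rho_\star)\rceil$. With the infimum taken over $\Lambda$-regular losses,*
$$\inf_\ell\sup_{M\in\mathfrak M}\mathbb E_M\|\hat\theta_n-\theta_M\|=\begin{cases}n^{-\xi+o(1)},&\xi<1/2,\\ O(n^{-1/2}),&\xi\ge1/2.\end{cases}$$
*For $\ell^{\rm all}$ and $T\to\infty$, the worst-case error is $O(n^{-1/2})$ if and only if $T\gtrsim\sqrt n$.*

## 6 Conclusions

In the quadratic class, the worst-case squared error of the LZZ loss as $n\to\infty$ has order $T^{-2}$. A change of lag weights reduces it to $O(\rho^{2T})$, and no well-conditioned per-trajectory loss has a better exponent.

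Three questions remain open. Our bounds differ by the factor $\Lambda^3T^2$. The rate $\rho^T$ uses an unknown behavior policy with a point mass at dose zero, and we have not determined the rate for the slope class when $\pi_b$ is known or has a bounded density. Losses with additional free parameters, including a separately fitted multiplier, are not covered.

## Appendix A: Technical Proofs

### A.1 Proof of Theorem 4.1

*Bellman equation.* In the slope design, every next-state law satisfies
$$\mathbb E[\varphi\varphi^\top]=d^{-1}\,\mathbb E\|\varphi\|^2\,I, \tag{5}$$
because $\sum_y(1+x^\top Gy)yy^\top=2I$. The quadratic terms in (1) and (3) therefore cancel in expectation. In both designs, the Bellman equation reduces to
$$\mathbb E\big[\mathrm{pay}(S')+\gamma\theta^\top\varphi(S')\mid s,a\big]=\chi(a)\,\theta^\top\varphi(s). \tag{6}$$
At an active state with feature $x$, the left side is $\chi(a)x^\top(\alpha g+\lambda G\theta)$, so (6) follows from (2). This includes a slope relay at dose $0$, where both sides vanish. At $[y,l]$ both sides equal $\gamma^l\theta^\top y$. At the remaining states both sides are zero.

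*Stationary law.* States with $l>T$ are never entered, and the others form a finite irreducible chain. A uniform dose has $\mathbb E\chi(A)=1$. Substitution in the balance equations gives the following unnormalized weights.

| Design | Each hub | Each relay | Each $b_\pm$ | Each $o_l$ |
|---|---|---|---|---|
| Slope | $(1-\alpha/2)/(2d)$ | $\alpha(1+x^\top Gy)/(4d^2)$ | $\alpha/2$ | $3\alpha/2$ |
| Intercept | $1/(2d)$ | $\alpha/(2d)$ | $\alpha/2$ | $\alpha$ |

To check this, note that in both rows the event "active with feature $x$ and given a uniform dose" has weight $1/(2d)$. The total weight is at least one and does not depend on $(G,g)$. The non-hub states have stationary probability at most $(2T+1)\alpha$.

*Affinity.* Write the path density as a product, using Lebesgue measure plus a unit atom at $0$ for doses. Each visit to $\langle x,y\rangle$ contributes $1+x^\top Gy$, through either the entering transition or the initial law. If a positive dose follows, the behavior density cancels this factor. The only remaining factors that involve $(G,g)$ are:

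- $\frac12+x^\top Gy$, for a slope relay followed by dose $0$;
- $1+x^\top Gy$, for a slope relay at time $T+1$ or a move into $[y,T]$;
- $1\pm x^\top g$, for a move into $b_\pm$.

Each of these events ends the trajectory or begins a run of at least $T$ inactive states. So a path contains at most one such factor, and its density is affine. ∎

### A.2 Proof of Theorem 4.2

By the table, the feature and the payoff have mean zero under $\nu_\circ$. In the slope design, $\nu_\circ$ also satisfies (5). Hence changes 1 and 3 preserve (5) and (6). Change 2 preserves the mean next feature. This proves $Q_\mu^*=Q_\theta$.

Let $P_k$ be the behavior kernel of the clocked model. Its stationary law is unique, since every state leads to every hub with clock zero. Let $\nu$ be stationary for $P_{T-1}$, and let $\nu_\circ^{\,j}$ denote $\nu_\circ$ with clock $j$. The two kernels differ only in the target of a jump, so
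$$\nu P_T=\nu-\epsilon'\nu_\circ^{\,T-1}+\epsilon'\nu_\circ^{\,T},\qquad \nu_\circ^{\,T}P_T=\nu_\circ^{\,T-1}.$$
Thus $(\nu+\epsilon'\nu_\circ^{\,T})/(1+\epsilon')$ is stationary for $P_T$.

A trajectory started from $\nu_\circ^{\,T}$ makes $T$ slow moves and has law $p_\circ$. For a trajectory started from $\nu$, the two kernels agree until the first jump. At most $T-1$ moves remain after that jump, and they are slow under both kernels. With the clock deleted, this trajectory therefore has law $p_{T-1}$. This proves (4). ∎

### A.3 Verifying the Assumptions

Let $0<\omega\le\rho(1-\rho)/4$. In a slow model, let $H$ be the set of hubs. In a clocked model, let $H$ be the set of hubs with clock zero. We work on the finite closed set of states with $l\le T$. Call $U\ge0$ a *drift function* if
$$U=0\ \text{ and }\ PU\le\omega\ \text{ on }H,\qquad PU\le\rho U-2\ \text{ off }H.$$

**Lemma A.1.** *There are constants $\omega,\kappa_0>0$ with the following property. Suppose a slow or clocked model has $\|\theta\|\le r_0/2$ and admits a drift function. Then $\nu(H)\ge1/2$, and Assumptions 5.1–5.3 hold with $R_{\max}=13\mu+2$ and $\kappa=\kappa_0$.*

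*Proof.* Assumption 5.1 follows from (3) and Theorems 4.1–4.2. The bound on $\pi_b$ holds by construction.

The drift conditions give $U\ge2$ off $H$ and $\nu(U)\le\omega/(1-\rho)\le1/4$. Hence
$$\nu(H^c)\le\frac{\omega}{2(1-\rho)},\qquad P(s,H^c)\le\frac\omega2\quad(s\in H). \tag{7}$$

*Mixing.* Put $D(s,s')=\mathbf 1\{s\ne s'\}(1+U(s)+U(s'))$. Couple two copies of the chain maximally at each step.

The restriction of $P(s,\cdot)$ to $H$ is the same for all $s\in H$. So from two distinct states in $H$, the expected next value of $D$ is at most $\omega/2+2\omega\le\rho$. From any other distinct pair, it is at most
$$1+\omega-2+\rho\big(U(s)+U(s')\big)\le\rho D(s,s').$$
Iterating gives $\beta(m)\le\rho^m(1+2\nu(U))\le2\rho^m$.

*Conditioning.* For $\theta,\theta'$ in the full class, the difference $F=\Delta(\theta)-\Delta(\theta')$ is a function of $(\varphi(S),A,\varphi(S'))$. It satisfies $|F|\le C_1\|\theta-\theta'\|$.

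Under the *reference law*, let these three variables be independent and uniform on $\mathcal E$, $[0,2]$ and $\mathcal E$. Then $f(x,a)=\mathbb E[F\mid x,a]$ equals a constant minus $Q_\theta-Q_{\theta'}$. It lies in the finite-dimensional space of functions on $\mathcal E\times[0,2]$ that are quadratic in $a$. The Gaussian kernel defines a positive definite form on this space. Moreover,
$$\frac{f(-e_i,a)-f(e_i,a)}2=-12\mu(\sinh\theta_{1i}-\sinh\theta'_{1i})a^2+(\theta_{2i}-\theta'_{2i})a+(\theta_{3i}-\theta'_{3i}).$$
It follows that $\mathbb E_{\rm ref}[FK\tilde F]\ge2\kappa_0\|\theta-\theta'\|^2$ for some $\kappa_0>0$.

In our model, stationarity and (7) give each state of $H$ mass at least $\nu(H)(1-\omega/2)/(2d)$. From $H$, the dose is uniform, and the move to a uniform state of $H$ has overall probability at least $1-\omega/2$. So the law of the triple is within $2\omega/(1-\rho)$ of the reference law in total variation.

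Take $\theta'=\theta_M$. Since $\Delta(\theta_M)$ has conditional mean zero,
$$\mathcal L_U(\theta)=\mathbb E[FK\tilde F]\ge\Big(2\kappa_0-\frac{8C_1^2\omega}{1-\rho}\Big)\|\theta-\theta_M\|^2.$$
Choose $\omega$ so that the bracket is at least $\kappa_0$. ∎

Fix this $\omega$. Let $u_l=2(\rho^{-l}-1)/(1-\rho)$, so that $u_0=0$ and $u_{l-1}=\rho u_l-2$.

**Lemma A.2.** *Let $\|\theta\|\le r_0/2$, $\kappa\le\kappa_0$ and $R_{\max}\ge13\mu+2$.*

*(i) If $2\alpha u_{T+1}\le\omega$, the slow model belongs to $\mathfrak M$.*

*(ii) If $2\alpha u_2+\epsilon u_{T+2}\le\omega$, then $\epsilon'\ge\epsilon/2$. Moreover, for each $p\in\{p_{T-1},p_T,p_{\rm fast}\}$ there are models $M_r\in\mathfrak M$ with $\theta_{M_r}=\theta$ such that $\mathbb E_{M_r}F\to\mathbb E_pF$ for every bounded measurable $F(\mathcal D)$.*

*Proof.* (i) Set $U=u_l$ at $o_l$ and $[y,l]$, and $U=u_{T+1}$ at payoff states and slope relays. On hubs, $PU\le2\alpha u_{T+1}\le\omega$. At a slope relay, $PU\le\max(u_T,\omega)=u_T$. At every other state the index drops by one. So $U$ is a drift function.

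(ii) At clock zero, set $U=u_1$ on payoff and waiting states and $U=u_2$ on relays. At clock $j\ge1$, set $U=u_{j+2}$. On $H$, we have $PU\le2\alpha u_2+\epsilon u_{T+2}\le\omega$. At a relay with clock zero, $PU\le\max(u_1,\omega)=u_1$. Elsewhere the index drops by at least one. So Lemma A.1 applies to the clocked model.

It remains to realize the clock inside $\mathcal S$. For an integer $r\ge1$, let
$$j_r(z)=\lfloor r(T+1)z\rfloor\bmod(T+1).$$
In $M_r$, the state $(v,z)$ behaves as $(v,j_r(z))$. After drawing the next clocked state $(v',j')$, draw $z'$ uniformly from $\{j_r=j'\}$. This preserves the Bellman equation, $\mathcal L_U$, and $\beta(m)$ for $m\ge1$. Hence $M_r\in\mathfrak M$.

Given the clocked path and the doses, the $z$'s have density $\prod_{t=1}^{T+1}(T+1)\mathbf 1\{j_r(z_t)=j^t\}$, where $j^t$ is the clock at time $t$. These densities are bounded uniformly in $r$, and their integral over any box tends to its volume. They therefore converge weak-$*$ to $1$ in $L^\infty$. Dominated convergence finishes the proof. ∎

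### A.4 A Cycle of Slow Models

**Lemma A.3.** *Let $\alpha\le\min(r_0,1/24)$. There is $h\in[2\alpha\lambda/27,\alpha]$ with the following property. For every loss integrable under the slow laws, there are a slow model with $\|\theta\|\le\alpha/2$ and a point $\theta'\in\Theta$ such that*
$$\|\theta'-\theta\|=h,\qquad \mathbb E_{p_\circ}\ell(\theta',\mathcal D)\le\mathbb E_{p_\circ}\ell(\theta,\mathcal D).$$

*Proof.* Identify the span of $e_1,e_2$ with $\mathbb C$. Let $J$ be multiplication by $\mathrm i$ on this plane and zero on its orthogonal complement. Put $N=\lceil26/\lambda\rceil$ and
$$G^\pm=\pm\lambda^{-1}\tan(\pi/N)\,J,\qquad g_j=\tfrac12e^{\mathrm i\pi(2j+1)/N},\qquad\theta^{(j)}=\tfrac\alpha2\cos(\pi/N)\,e^{2\pi\mathrm ij/N},$$
for $j$ modulo $N$. Then $\|G^\pm\|\le2\pi/26<1/4$.

By (2), the model $(G^-,g_j)$ has parameter $\theta^{(j)}$, and $(G^+,g_j)$ has parameter $\theta^{(j+1)}$. Consecutive parameters are at distance
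$$h=\tfrac\alpha2\sin(2\pi/N)\ge2\alpha/N\ge2\alpha\lambda/27.$$

All these parameters have the same norm, so the $2N$ models share the reward function (3). Let $L_j^\pm$ be their expected losses. By Theorem 4.1, the function $W=L_j^+-L_j^-$ does not depend on $j$. Therefore
$$\sum_j\Big\{\big[L_j^-(\theta^{(j+1)})-L_j^-(\theta^{(j)})\big]+\big[L_j^+(\theta^{(j)})-L_j^+(\theta^{(j+1)})\big]\Big\}=\sum_j\big\{W(\theta^{(j)})-W(\theta^{(j+1)})\big\}=0.$$
Each square bracket is the expected loss at a neighbor minus the expected loss at the truth. At least one of them is nonpositive. ∎

### A.5 Proof of Theorem 5.2

Choose
$$\alpha=\frac{\min\{1/24,\ r_0,\ \omega/(4u_2)\}}{\Lambda T},\qquad\epsilon=\frac{\omega}{2u_{T+2}}\ge c\rho^T.$$
Take the slow model and the points $\theta,\theta'$ given by Lemma A.3. Lemma A.2(ii) applies to its clocked versions. Let $\zeta=\mathrm{Bias}(\ell)$, and suppose for contradiction that
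$$\zeta<\frac{\epsilon h}{16\Lambda}. \tag{8}$$

For a trajectory law $p$, let $L_p$ be the expected loss and put
$$B_p=L_p(\theta')-L_p(\theta)-\nabla L_p(\theta)^\top(\theta'-\theta).$$

*Step 1: mixing models.* Let $M\in\mathfrak M$ have $\theta_M=\theta$. By (8), $\bar\theta_M$ is interior to $\Theta$, so the gradient of $L_M$ vanishes there. Regularity gives
$$\|\nabla L_M(\theta)\|\le\Lambda\zeta,\qquad B_M\ge(h-\zeta)^2-\tfrac12\Lambda\zeta^2-\Lambda\zeta h\ge\tfrac34h^2. \tag{9}$$
Both $\nabla L_M(\theta)$ and $B_M$ are expectations of bounded functions of $\mathcal D$. By Lemma A.2(ii), the bounds (9) also hold for $p_{T-1}$, $p_T$ and $p_{\rm fast}$.

*Step 2: gradient in the slow model.* By (4), (8) and (9),
$$\|\nabla L_{p_\circ}(\theta)\|\le\frac{(2+\epsilon')\Lambda\zeta}{\epsilon'}\le\frac{6\Lambda\zeta}\epsilon<\frac{3h}8. \tag{10}$$

*Step 3: curvature in the slow model.* In the fast model, relays, payoff states and waiting states each have total stationary mass at most $\alpha$. Thus in both the fast and slow models, the hubs have total mass at least $1-(2T+1)\alpha$. By stationarity, each hub has mass at least $(1-(2T+1)\alpha)(1-2\alpha)/(2d)$.

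The two models have the same doses at hubs and the same hub-to-hub moves. So $p_\circ$ and $p_{\rm fast}$ dominate a common measure of mass
$$\big(1-(2T+1)\alpha\big)(1-2\alpha)^{T+1}\ge1-6T\alpha.$$
The integrand defining $B_p$ is bounded by $\Lambda h^2/2$ in absolute value. Hence
$$B_{p_\circ}\ge B_{p_{\rm fast}}-6T\alpha\Lambda h^2\ge h^2/2. \tag{11}$$

*Step 4: conclusion.* By (10) and (11),
$$L_{p_\circ}(\theta')-L_{p_\circ}(\theta)\ge h^2/8>0,$$
which contradicts Lemma A.3. Therefore
$$\zeta\ge\frac{\epsilon h}{16\Lambda}\ge\frac{c\rho^T\alpha\lambda}\Lambda.$$
Substituting $\lambda=\gamma\alpha/d$ or $\lambda=\gamma^{T+1}\alpha/d$ gives the stated bound. The argument evaluates the loss only at $\theta$ and $\theta'$ in the slow model, so it applies unchanged to the full class. The last assertion follows from Theorem 5.1. ∎

### A.6 Proof of Theorem 5.1

*Kernel losses.* The residual and its first three derivatives are uniformly bounded on $\Theta$. By the Markov property, the joint law of transitions $t$ and $t+m$ is within $\beta(m-1)$ of the product law in total variation. So $L_M-\mathcal L_U$ and its first two derivatives are bounded by $C\bar\beta$, where
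$$\bar\beta=\sum_mw_m\beta(m-1).$$
We have $\bar\beta\le4/(T(1-\rho))$ for $\ell^{\rm all}$ and $\bar\beta\le2\rho^{T-2}$ for $\ell^{\rm far}$.

Since $\mathcal L_U(\theta_M)=0$, Assumption 5.3 gives $\nabla\mathcal L_U(\theta_M)=0$ and $\nabla^2\mathcal L_U(\theta_M)\succeq2\kappa I$. Hence there is a constant $r_1\in(0,r_0/2)$ such that, for large $T$, $\nabla^2L_M\succeq\kappa I$ on the ball of radius $r_1$ about $\theta_M$. The minimizer $\bar\theta_M$ on this ball satisfies
$$\|\bar\theta_M-\theta_M\|\le2\|\nabla L_M(\theta_M)\|/\kappa\le C\bar\beta.$$
On the ball, $L_M(\theta)-L_M(\bar\theta_M)\ge\frac\kappa2\|\theta-\bar\theta_M\|^2$. Outside it, for large $T$,
$$L_M(\theta)-L_M(\bar\theta_M)\ge\kappa\|\theta-\theta_M\|^2-C\bar\beta\ge\tfrac\kappa2\|\theta-\theta_M\|^2\ge\tfrac\kappa8\|\theta-\bar\theta_M\|^2.$$
This proves regularity and both bias bounds.

*Return loss.* Let $\Sigma=\mathbb E[\varphi(S^1)\varphi(S^1)^\top]$. In the intercept class,
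$$\mathcal L_U(\theta)\le\big(\mathbb E|\Delta(\theta)-\Delta(\theta_M)|\big)^2\le4(\theta-\theta_M)^\top\Sigma(\theta-\theta_M),$$
so $\Sigma\succeq\kappa I/4$.

The Bellman equation reads $\theta_M^\top\varphi(S^t)=\mathbb E[Y_t+\gamma\theta_M^\top\varphi(S^{t+1})\mid S^t,A^t]$. Iterating it gives
$$\mathbb E\big[\varphi(S^1)\big(Z-\theta_M^\top\varphi(S^1)\big)\big]=\gamma^{T-1}\,\mathbb E\Big[\varphi(S^1)\Big(\frac{Y_T}{1-\gamma}-\theta_M^\top\varphi(S^T)\Big)\Big].$$
The last parenthesis is bounded. It has mean zero by stationarity and the Bellman equation. So the right side has norm at most $C\gamma^{T-1}\beta(T-1)$.

The least squares solution is therefore within $C(\gamma\rho)^T$ of $\theta_M$, and it lies in $\Theta$ for large $T$. The growth condition follows from $\Sigma\succeq\kappa I/4$. ∎

### A.7 Proof of Theorem 5.3

(i) Let every state move to a uniform hub with uniform $z$, and let doses be uniform. Put $X_t=e_1^\top\varphi(S^t)$ and $R^t=q_0(A^t)+4\gamma\mu/5+X_{t+1}$. This model has independent states, $\theta_M=0$, and the reference law of Lemma A.1. It therefore belongs to $\mathfrak M$.

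Differentiate at $0$ in the first coordinate of the slope block, or of the intercept block in the intercept class. By (1),
$$\Delta_t=X_{t+1},\qquad\dot\Delta_t=\gamma X_{t+1}-\chi(A^t)X_t.$$
Independence gives $\mathbb E[\dot\Delta_tK_{t,t+m}\Delta_{t+m}]=0$ for $m\ge1$, and $\mathbb E[\Delta_tK_{t,t+m}\dot\Delta_{t+m}]=0$ for $m\ge2$. Since $w_1=2/T$, the derivative of $\mathbb E\ell^{\rm all}$ equals
$$-\frac2T\,\mathbb E\big[X_2^2\,\chi(A^2)\,K_{1,2}\big].$$
This expectation is a positive constant. For large $T$ the minimizer is interior, and the gradient is $C$-Lipschitz. Hence $\|\bar\theta_M\|\ge c/T$.

(ii) Take $\alpha=\min\{1/24,\ r_0,\ \omega/(2u_{T+1})\}\ge c\rho^T$. By Lemma A.2(i), the slow models of Lemma A.3 belong to $\mathfrak M$. Their spacing satisfies $h\ge2\alpha\lambda/27\ge c(\rho\rho_\star)^T$. ∎

### A.8 Proof of Corollary 5.1

Let $L_n$ be the empirical average of a $\Lambda$-regular loss. The growth condition and the optimality of $\hat\theta_n$ give
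$$\|\hat\theta_n-\bar\theta_M\|^2\le(L_M-L_n)(\hat\theta_n)-(L_M-L_n)(\bar\theta_M)\le\|\hat\theta_n-\bar\theta_M\|\,\sup_\Theta\|\nabla(L_n-L_M)\|.$$

We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). For functions bounded by $\Lambda$ and $\Lambda$-Lipschitz in a parameter ranging over a fixed Euclidean ball, the expected uniform deviation of the sample mean is at most $C\Lambda/\sqrt n$. Applied to each gradient coordinate, it yields
$$\Big|\sup_M\mathbb E_M\|\hat\theta_n-\theta_M\|-\mathrm{Bias}(\ell)\Big|\le\frac{C\Lambda}{\sqrt n}.$$
For the stated $T$, we have $\rho_\star^{\,T}\asymp n^{-\xi}$ and $T^2=n^{o(1)}$. The first claim follows from Theorems 5.1 and 5.2, and the second from Theorems 5.1 and 5.3(i). ∎
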